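# The Last Iterate of Lazy Stochastic Mirror Descent in Strongly Coherent Problems: A Cube-Root Barrier and a log log T Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lazy (dual averaging) form of stochastic mirror descent on strongly variationally coherent problems with Lipschitz gradient. Its ergodic average attains mean squared error $O(T^{-1/2})$. We show that, with step-sizes fixed in advance, the best dimension-free exponent for its last iterate is only $1/3$. The lower bound holds for every schedule, even with the Euclidean regularizer, bounded noise and a feasible start. In the Euclidean norm, if the coherence modulus is $\mu$ and $\|\nabla g(x)\|\le L\|x-x^*\|$ with $L>\mu$, the best exponent valid for all smoothness constants is exactly $1/(3-\mu/L)$. For the constant step-size $T^{-1/2}$ it is $1/(4-2\mu/L)$. For this last class and step-size, under finite-variance noise, the loss already occurs in dimension $O(\log\log T)$, whereas in dimension $o(\log\log T)$ the squared error is at most $T^{-1/2+o(1)}$ in probability.

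## 1 Introduction

Stochastic mirror descent (SMD) can return either an average of its iterates or its last iterate. Zhou, Mertikopoulos, Bambos, Boyd and Glynn [1, 2] proved that the last iterate of its lazy form converges almost surely in *variationally coherent* problems, which need not be convex. For strongly coherent problems, they also obtained an $O(T^{-1/2})$ rate in squared distance, but only for the ergodic average [1, Theorem 4.6]. Their paper ends with a simulation in which the last iterate is much faster than the average. This raises the question of whether the rate extends to the last iterate.

Related results suggest that it should. For projected stochastic gradient descent on convex Lipschitz problems, the last iterate loses only a logarithm [3, 4]. A horizon-dependent schedule removes that loss [5], and [6] studies its dependence on dimension. For non-lazy optimistic mirror descent, Azizian et al. [7] obtain local last-iterate rates under a local version of strong coherence, including $O(1/T)$ in the Euclidean case.

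On the other hand, lazy methods remember old gradients, and this memory slows convergence in games [8]. Closest to our work, Anagnostides et al. [9] use it to keep continuous-time dual averaging away from stationarity on a smooth non-convex problem. That result concerns general objectives and gives no rate under coherence, where convergence is guaranteed.

**Our Contributions.** We show that the last iterate is polynomially slower than the average in the worst case, and we determine by how much. The table gives the optimal dimension-free exponent $\rho$ in the squared error $T^{-\rho}$, among exponents valid for every smoothness constant.

| Strongly coherent problems | Step-sizes | $\rho$ |
|---|---|---|
| all, in any norm | best schedule | $1/3$ |
| Euclidean norm, gradient growth $L>\mu$ | best schedule | $1/(3-\mu/L)$ |
| Euclidean norm, gradient growth $L>\mu$ | $T^{-1/2}$ or $(n+1)^{-1/2}$ | $1/(4-2\mu/L)$ |

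In the last setting, with step-size $T^{-1/2}$ and finite-variance noise, the gap first appears in dimension of order $\log\log T$.

Our hard instances depend on the horizon and the schedule. Their noise depends on the state, and their gradients are uniformly Lipschitz only in the mean, as [1] allows. We make no claim about additive noise, adaptive step-sizes or non-lazy updates.

Several tools come from earlier work. The upper bounds adapt the Moreau envelope argument of [10, 11] and the moving comparator of [12, 13], and use a Hardy inequality in the spirit of [14]. The lower bounds activate one coordinate per step, as in [4], and design the noise and objective together, as in [15]. The packing argument for low dimensions resembles those used for self-contracted curves [16].

## 2 Setup and Preliminaries

We minimize $g(x)=\mathbb E[G(x;\xi)]$ over a compact convex subset $\mathcal X$ of a $d$-dimensional normed space, and we translate the minimizer $x^*$ to $0$.

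### 2.1 Stochastic Mirror Descent

Let $h$ be continuous and $1$-strongly convex on $\mathcal X$, with conjugate $h^*$. The mirror map and the Fenchel coupling are
$$Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\},\qquad F(x,y)=h(x)+h^*(y)-\langle y,x\rangle .$$
A *schedule* is a deterministic list $\gamma_0,\dots,\gamma_{T-1}>0$. With i.i.d. samples $\xi_n$, Algorithm 1 of [1] reads
$$X_n=Q(Y_n),\qquad Y_{n+1}=Y_n-\gamma_n\nabla G(X_n;\xi_{n+1}).$$
We call $Y_n$ the *score* and $s_n=\sum_{i=n}^{T-1}\gamma_i$ the *remaining time*. The map $Q=\nabla h^*$ is monotone and $1$-Lipschitz. By [1, Lemma 3.2],
$$F(x,y)\ge\tfrac12\|Q(y)-x\|^2,\tag{2.1}$$
$$F(x,y')\le F(x,y)+\langle y'-y,Q(y)-x\rangle+\tfrac12\|y'-y\|_*^2.\tag{2.2}$$

### 2.2 Problem Classes

**Assumption 1.** Each $G(\cdot;\xi)$ is $C^1$, $\mathbb E\nabla G=\nabla g$, $\mathbb E\|\nabla G(x;\xi)\|_*^2\le1$ on $\mathcal X$, and $F(0,Y_0)\le1$.

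**Assumption 2** (strong coherence and smoothness). On $\mathcal X$, $\langle\nabla g(x),x\rangle\ge\mu\|x\|^2$ and $\nabla g$ is $M$-Lipschitz, where $M\ge\mu>0$.

**Assumption 3** (gradient growth). The norm is Euclidean and $\|\nabla g(x)\|\le L\|x\|$ on $\mathcal X$, where $\theta_0:=\mu/L<1$.

The two pointwise inequalities are also known as the restricted secant inequality and the upper error bound [17]. Summing (2.2) gives
$$\sum_n\gamma_n\mathbb E\langle\nabla g(X_n),X_n\rangle\le1+\tfrac12\sum_n\gamma_n^2.\tag{2.3}$$
Hence, as in [1], the step-size $T^{-1/2}$ gives the ergodic average a mean squared error of at most $3/(2\mu\sqrt T)$.

**Definition 2.1.** An instance is *Euclidean* if the norm is Euclidean, $h=\frac12\|\cdot\|^2$, and $\mathcal X$ lies in the unit ball. It is *bounded* if $\|\nabla G(x;\xi)\|\le1$ for all $x$ and $\xi$.

Constants $c,C>0$ never depend on $T$, the schedule or the dimension. Full proofs are in the supplementary material.

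## 3 Dimension-Free Rates

### 3.1 The Cube-Root Barrier

**Theorem 3.1.**

(a) *Under Assumptions 1–2, the schedule $\gamma_n=T^{-2/3}$ gives $\mathbb E\|X_T\|^2\le CT^{-1/3}$.*

(b) *For all $\mu,\varepsilon>0$ there are $M,c$ with the following property. For every $T$ and every schedule, some bounded Euclidean instance of dimension $O(T)$ satisfies Assumptions 1–2, has $Y_0\in\mathcal X$, and has $\|X_T\|^2\ge cT^{-1/3-\varepsilon}$ with probability one.*

### 3.2 Exact Exponents under Gradient Growth

**Theorem 3.2.**

(a) *Under Assumptions 1–3 and for large $T$, take $\lfloor T/2\rfloor$ steps of size $T^{-1/2}$, followed by steps of size $T^{-(4-\theta_0)/(6-2\theta_0)}$. Then*
$$\mathbb E\|X_T\|^2\le CT^{-1/(3-\theta_0)}\log T.$$

(b) *For all $0<\mu<L$ and $\theta\in(\theta_0,1)$ there are $M,c$ with the following property. For every $T$ and every schedule, some bounded Euclidean instance of dimension $O(T)$ satisfies Assumptions 1–3 and has $\|X_T\|^2\ge cT^{-1/(3-\theta)}$ with probability one.*

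In (b), the initial score may lie outside $\mathcal X$, subject to $F(0,Y_0)\le1$. The schedules suited to averaging lose more.

**Theorem 3.3.** *Let $\gamma_n=T^{-1/2}$ or $\gamma_n=(n+1)^{-1/2}$.*

(a) *Under Assumptions 1–3 and for large $T$, $\mathbb E\|X_T\|^2\le CT^{-1/(4-2\theta_0)}\log^2T$.*

(b) *For these schedules, Theorem 3.2(b) holds with the bound $cT^{-1/(4-2\theta)}$ and with $Y_0\in\mathcal X$.*

*Remark* 3.1. The lower bounds have three ingredients.

1. On a box, a coordinate stays at an endpoint while its score lies beyond that endpoint. The excess score acts as a reserve.
2. Noise moves fresh coordinates to their endpoints. The gradient then builds their reserves while draining older ones. Coherence constrains only the total drain, so $\|X_n\|^2$ can grow like $s_n^{\theta-1}$ as the horizon approaches.
3. Any run of steps with sum $s$ has sum of squares at least $s^2/T$. No schedule can therefore withhold the noise that this growth needs.

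## 4 The Role of the Dimension

In this section $\gamma_n=T^{-1/2}$. In low dimension, the growth just described cannot continue for long.

**Theorem 4.1.** *Under Assumptions 1–3, for $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|X_T\|^2\le C\,(80L/\mu)^{2(1+32L/\mu)^d}\,\frac{\log T}{\delta\sqrt T}.$$

For $d=o(\log\log T)$ this bound is $T^{-1/2+o(1)}/\delta$. The doubly exponential dependence on $d$ cannot be avoided.

**Theorem 4.2.** *For all $0<\mu<L$ and $\theta\in(\theta_0,1)$ there are $M,c,C$ with the following property. For every large $T$, some Euclidean instance of dimension at most $C\log\log T$ satisfies Assumptions 1–3 and has*
$$\|X_T\|^2\ge c\,T^{-1/(4-2\theta)}/\log^4T$$
*with probability $1-o(1)$.*

Here the noise is bounded only in second moment, and $Y_0$ may lie outside $\mathcal X$.

*Remark* 4.1. Each time the error grows by a large constant factor, the score must move in a new direction, separated from all earlier ones. Polynomial growth thus needs order $\log T$ separated directions, and these first fit in dimension of order $\log\log T$.

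# Supplementary Material

## A Upper Bounds of Section 3

**Lemma A.1.** *Under Assumptions 1–2, for every $n\le T$,*
$$\tfrac\mu4\mathbb E\|X_T\|^2\le\mathbb E[g(X_n)-g(0)]+\tfrac M2\sum_{i\ge n}\gamma_i^2.$$

*Proof.* Let $\Phi(y)=\min_{x\in\mathcal X}\{g(x)-g(0)+MF(x,y)\}$. Integration along rays gives $g(x)-g(0)\ge\frac\mu2\|x\|^2$. By (2.1) and $F(Q(y),y)=0$,
$$\tfrac\mu4\|Q(y)\|^2\le\Phi(y)\le g(Q(y))-g(0).$$
Let $\hat x$ attain $\Phi(y)$ and put $x=Q(y)$. Smoothness gives
$$\langle\nabla g(x),\hat x-x\rangle\le g(\hat x)-g(x)+\tfrac M2\|\hat x-x\|^2\le g(\hat x)+MF(\hat x,y)-g(x)\le0.$$
Applying (2.2) at $\hat x$ yields $\mathbb E[\Phi(Y_{i+1})\mid Y_i=y]\le\Phi(y)+M\gamma_i^2/2$. Sum over $i\ge n$. ∎

*Proof of Theorem 3.1(a).* We have
$$g(x)-g(0)\le\langle\nabla g(x),x\rangle+\tfrac M2\|x\|^2\le\big(1+\tfrac M{2\mu}\big)\langle\nabla g(x),x\rangle.$$
By (2.3), some $n$ has $\mathbb E[g(X_n)-g(0)]\le CT^{-1/3}$. Apply Lemma A.1. ∎

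**Lemma A.2.** *Under Assumptions 1–3, if $0<\theta<\theta_0$ and $s_k\ge\max_n\gamma_n$, then*
$$\mathbb E\|X_T\|^2\le C\,\frac{s_0^{-\theta}+\sum_n\gamma_n^2s_n^{-\theta}}{(\mu-\theta L)\,s_k^{1-\theta}}+C\sum_{n\ge k}\gamma_n^2,$$
*with $C$ independent of $\theta$.*

*Proof.* Put $\sigma_n=s_n+s_k$ and $\lambda_n=\theta\gamma_n/\sigma_n$. Starting from $\omega_{-1}=1$ and $Z_{-1}=0$, define
$$\omega_n=\frac{\omega_{n-1}}{1-\lambda_n},\qquad Z_n=(1-\lambda_n)Z_{n-1}+\lambda_nX_n.$$
Convexity of $F(\cdot,Y_n)$ gives $\omega_nF(Z_n,Y_n)\le\omega_{n-1}F(Z_{n-1},Y_n)$. Hence (2.2) telescopes to
$$\sum_n\omega_n\gamma_n\mathbb E\langle\nabla g(X_n),X_n-Z_n\rangle\le1+\tfrac12\sum_n\omega_n\gamma_n^2.\tag{A.1}$$

The recursion for $Z_n$ implies
$$2\lambda_n\langle Z_n,X_n\rangle\ge(1+\lambda_n)\|Z_n\|^2-(1-\lambda_n)\|Z_{n-1}\|^2.$$
Multiplying by $\omega_n\sigma_n$ and summing gives $2\theta\sum\omega_n\gamma_n\langle Z_n,X_n\rangle\ge(1+\theta)\sum\omega_n\gamma_n\|Z_n\|^2$. With $b=\theta/(1+\theta)$, this is the Hardy-type inequality
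$$\sum\omega_n\gamma_n\|Z_n-bX_n\|^2\le b^2\sum\omega_n\gamma_n\|X_n\|^2.$$
Write $X_n-Z_n=(1-b)X_n-(Z_n-bX_n)$. By Cauchy–Schwarz, the left side of (A.1) is at least
$$\frac{\mu-\theta L}{1+\theta}\sum\omega_n\gamma_n\mathbb E\|X_n\|^2.$$

It remains to estimate the weights. Since $1-\theta t\ge(1-t)^\theta$ on $[0,1]$, we have $\omega_n\le(\sigma_0/\sigma_{n+1})^\theta\le(\sigma_0/s_n)^\theta$. Also $\log\omega_n\ge\theta\sum_{i\le n}\gamma_i/\sigma_i$, and
$$\gamma_i/\sigma_i\ge\log(\sigma_i/\sigma_{i+1})-s_k(1/\sigma_{i+1}-1/\sigma_i).$$
Thus $\omega_n\ge e^{-1}(\sigma_0/(2s_k))^\theta$ for $n\ge k$. So for some $n\ge k$, $\mathbb E\|X_n\|^2$ is bounded by the first term in the statement. Conclude with $g(x)-g(0)\le\frac L2\|x\|^2$ and Lemma A.1. ∎

*Proof of Theorems 3.2(a) and 3.3(a).* Take $\theta=\theta_0-1/\log T$. For all three schedules $s_0\asymp\sqrt T$, and $\sum\gamma_ns_n^{-\theta}\le s_0^{1-\theta}/(1-\theta)$.

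For the two-level schedule, the numerator in Lemma A.2 is therefore $O(T^{-\theta_0/2})$. Take $k=\lfloor T/2\rfloor$, so that $s_k\asymp T^{(2-\theta_0)/(6-2\theta_0)}$.

For the other two schedules, splitting the sum at $T/2$ bounds the numerator by $O(T^{-\theta_0/2}\log T)$. Take $s_k\asymp T^{(1-\theta_0)/(4-2\theta_0)}$, for which $\sum_{n\ge k}\gamma_n^2=O(s_k/\sqrt T)$. ∎

## B Lower Bounds of Section 3

### B.1 Reductions

Multiplying $G$ by a constant and dividing the steps by it leaves the iterates unchanged. Given $\theta\in(\theta_0,1)$, we may therefore assume
$$\mu<1,\qquad 1/\theta<L.$$
Replacing $(\mathcal X,G,Y_0)$ by $(a\mathcal X,a^2G(\cdot/a),aY_0)$ scales Euclidean iterates by $a$ and preserves $\mu,L,M$. So it suffices to bound the radius, the noise and $F(0,Y_0)$ by constants.

**Lemma B.1.** *Suppose that, given the past, the gradient noise at each step has finite support, mean zero and uniformly bounded second moment. After adding one coordinate, this process is realized by i.i.d. samples of some $G$. The second-moment bound, and any uniform bound on the noise, are preserved up to constants.*

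*Proof.* Add a coordinate $t\in[-1,1]$ with objective $t^2/2$ and initial score $0$. This preserves Assumptions 2–3. Its noise is an independent fair sign times an amplitude that depends on the history and on the current outcome of the original noise.

There are finitely many histories. Choose the amplitudes successively, small enough that $|t|<1$ throughout, and so that all histories, of all lengths, give distinct values of $t$. Each choice need only avoid finitely many numbers.

Distinct histories $\nu$ now have distinct states $x_\nu$. Represent the noise at $\nu$ as $\zeta_\nu(\xi)$ with $\xi$ uniform on $[0,1]$. Let $\chi$ be a smooth radial bump with values in $[0,1]$, equal to $1$ near $0$ and supported in the unit ball. For $r$ small enough that the supports are disjoint, take
$$G(x;\xi)=g(x)+\sum_\nu\langle\zeta_\nu(\xi),x-x_\nu\rangle\,\chi\big((x-x_\nu)/r\big).$$
The $\nu$th term has mean zero. Its gradient equals $\zeta_\nu(\xi)$ at $x_\nu$ and has norm at most $C\|\zeta_\nu(\xi)\|$ everywhere. ∎

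### B.2 A Smooth Objective with Prescribed Gradients

**Lemma B.2.** *Let $\mu<\mu'\le1\le L'<L$ and $\mathcal B=\prod_i[-\eta_i,\eta_i]$. Let $a_i$ be smooth on $(0,\infty)$, with $|t^ka_i^{(k)}(t)|\le C_0$ for $0\le k\le3$. There is a function $g_0$ on $\mathcal B$, even in each coordinate and satisfying Assumptions 2–3, such that*
$$\partial_ig_0(x)=a_i(\|x\|^2)\,x_i$$
*at each $x\ne0$ with all $x_i\in\{0,\pm\eta_i\}$ and*
$$\sum a_i(\|x\|^2)x_i^2\ge\mu'\|x\|^2,\qquad\sum a_i(\|x\|^2)^2x_i^2\le L'^2\|x\|^2.\tag{B.1}$$
*The constant $M$ depends only on $\mu,\mu',L,L',C_0$.*

*Proof.* Call $f$ *scale-free* if $|f|$, $\|x\|\|\nabla f\|$ and $\|x\|^2\|\nabla^2f\|_{\rm op}$ are bounded on $\mathcal B\setminus\{0\}$, uniformly in the dimension and the $\eta_i$. A fixed smooth function of finitely many scale-free functions is scale-free. So is
$$\|x\|^{-2}\sum_ic_i(\|x\|^2)\,P(x_i/\eta_i)\,x_i^2$$
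for a fixed polynomial $P$, provided $|t^kc_i^{(k)}(t)|\le C$ for $k\le2$. Indeed, $P(x_i/\eta_i)x_i^2$ and its first two derivatives are $O(x_i^2)$, $O(|x_i|)$ and $O(1)$. The sum is thus $O(\|x\|^2)$, its gradient is $O(\|x\|)$, and its Hessian is a bounded diagonal matrix plus three bounded rank-one matrices.

Writing $a_i$ for $a_i(\|x\|^2)$, put
$$\phi=\frac1{2\|x\|^2}\sum_i(a_i-1)\Big(\frac{x_i^2}{\eta_i^2}-1\Big)x_i^2,\qquad V=x+\|x\|^2\nabla\phi.$$
Then
$$V_i=\Big[1+(a_i-1)\Big(\frac{2x_i^2}{\eta_i^2}-1\Big)+e\Big]x_i,\qquad e=\sum_ka_k'\Big(\frac{x_k^2}{\eta_k^2}-1\Big)x_k^2-2\phi.$$
Hence $\phi$, $e$, $\langle V,x\rangle/\|x\|^2$ and $\|V\|^2/\|x\|^2$ are scale-free.

Fix $\mu''\in(\mu,\mu')$ and $L''\in(L',L)$. A smooth cutoff of the last two ratios gives a scale-free $\psi\in[0,1]$. We choose it to equal $1$ where $\langle V,x\rangle\ge\mu'\|x\|^2$ and $\|V\|\le L'\|x\|$, and to vanish unless these inequalities hold with $\mu'',L''$. Define
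$$g_0=\|x\|^2\big(\tfrac12+\rho\,\psi\tanh(\phi/\rho)\big),\qquad g_0(0)=0.$$
Its gradient is
$$\nabla g_0=x+\psi\operatorname{sech}^2(\phi/\rho)(V-x)+\rho\tanh(\phi/\rho)\nabla(\|x\|^2\psi).$$
The first two terms form a convex combination of $x$ and $V$ that obeys the bounds with $\mu'',L''$. The last term is $O(\rho\|x\|)$, so a small constant $\rho$ gives the bounds with $\mu,L$. The Hessian is bounded off $0$ and the gradient is continuous at $0$, so the gradient is Lipschitz. At the points in the statement, $\phi=e=0$ and $\psi=1$, which gives the prescribed gradient. ∎

### B.3 Growing the Error

Let $a_*=\theta^{-2}$ and
$$A(t)=a_*\big(1-(1+\theta)t^{\theta/(1-\theta)}\big),\qquad\text{so that}\qquad\int_0^1A=1,\quad\int_0^1A^2=\theta^{-2}.\tag{B.2}$$
Choose $\tilde A\in C_c^\infty(\mathbb R)$ with $\tilde A<A$ on $[0,1]$, $\int_0^1\tilde A>\mu$ and $\int_0^1\tilde A^2<L^2$. Since $A$ is continuous and decreasing, there is $\delta\in(0,1)$ such that
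$$\tilde A(t)\le A(t')\quad\text{whenever }t,t'\in[0,1]\text{ and }t\ge(1+\delta)^{-2}t'.\tag{B.3}$$

Given $s_*\ge1$ and a target profile $D(s)=\Lambda s^{\theta-1}$, consider two conditions.

- **(S1)** $\gamma_n\le\delta\max(s_{n+1},s_*)$ for all $n$.
- **(S2)** Every run of consecutive steps with sum at least $\delta s_*$ has sum of squares at least $D(s_*)$.

If (S1) fails at some $n$, all three lower bounds are immediate. Take $g=x^2/2$ on $[-\delta/2,\delta/2]$ with $Y_0=0$, and add noise $\pm1$ at step $n$ only. Then $|Y_T|\ge\gamma_n-\delta s_{n+1}/2\ge\delta/2$, so the error is constant. We assume (S1) from now on.

**Lemma B.3.** *Assume (S1), (S2) and $D_0\ge D(\max(s_0,s_*))$. There are a box with $\eta_0^2=D_0$ and squared radius at most $\max(D_0,D(s_*))$, a function $g_0$ from Lemma B.2, and noise of norm at most $1$ in the coordinates $i\ge1$, with the following properties. Start these coordinates at $0$ and update them using $g_0$. If $|X_{k,0}|=\eta_0$ for all $k\le n$, then*
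$$\partial_0g_0(X_n)/X_{n,0}\le a_*.$$
*If $|X_{k,0}|=\eta_0$ for all $k\le T$, then $\|X_T\|^2\ge D(s_*)/4$.*

*Proof.* We proceed in three steps.

1. *The box.* For $n\ge1$, set $D_n=D_{n-1}$ if $s_n<s_*$, and otherwise set
$$D_n=\min\{D_{n-1}+\gamma_{n-1}^2,\ \max(D_0,D(s_n))\}.$$
When $s_n\ge s_*$, unrolling gives $D_n\ge\min_{k\le n}\{D(s_k)+\sum_{k\le i<n}\gamma_i^2\}$. If $s_k\le(1+\delta)s_n$, the first summand is at least $D(s_n)/(1+\delta)$. Otherwise the second is at least $D(s_*)\ge D(s_n)$ by (S2). Hence
$$D_n\ge D(s_n)/(1+\delta)\qquad\text{when }s_n\ge s_*.\tag{B.4}$$
By (S1), the last such $n$ has $s_n\le(1+\delta)s_*$, so $D_T\ge D(s_*)/4$. If there is no such $n$, then $D_T=D_0\ge D(s_*)$. Put $D_{-1}=0$ and $\eta_i^2=D_i-D_{i-1}$, and omit coordinates of width zero.

2. *The objective.* Apply Lemma B.2 with $\mu'=\int_0^1\tilde A$, $L'^2=\max(1,\int_0^1\tilde A^2)$ and
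$$a_i(t)=\eta_i^{-2}\int_{D_{i-1}}^{D_i}\tilde A(u/t)\,du.$$
The derivative bounds hold because $\tilde A\in C_c^\infty$. Suppose $|x_i|=\eta_i$ for $i\le n$ and $x_i=0$ for $i>n$. Then $\|x\|^2=D_n$, and (B.1) holds by Jensen's inequality. Also $a_0(D_n)\le a_*$.

3. *The trajectory.* At step $i-1$, add noise $\pm1$ in coordinate $i$. We claim inductively that $X_n$ has the form in step 2. Coordinate $i$ has score $0$ until it receives its noise, and then has absolute score $\gamma_{i-1}\ge\eta_i$. It therefore suffices to prove $\sum_{k=i}^{n-1}\gamma_ka_i(D_k)\le0$.

   Since $\eta_i>0$, we have $s_i\ge s_*$ and $D(s_i)>D_0$. Thus $D_k\le D(s_k)$ for $i\le k<T$. By (B.4) and (S1), $D_{i-1}\ge(1+\delta)^{-2}D(s_i)$. So (B.3) gives
$$a_i(D_k)\le A\big(D(s_i)/D(s_k)\big)=a_*\big(1-(1+\theta)(s_k/s_i)^\theta\big).$$
Consequently,
$$\sum_{k=i}^{n-1}\gamma_ka_i(D_k)\le a_*\int_{s_n}^{s_i}\big(1-(1+\theta)(s/s_i)^\theta\big)\,ds=-a_*s_n\big(1-(s_n/s_i)^\theta\big)\le0.\qquad∎$$

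### B.4 Maintaining the First Coordinate

An initial score $\eta_0(1+a_*s_0)$ keeps coordinate $0$ at its endpoint. When $s_0$ is large, this makes $F(0,Y_0)$ too large, so we let the noise supply the reserve instead. Fix a smooth nondecreasing $\varphi$ that vanishes on $[0,1/8]$ and equals $1$ on $[1/4,\infty)$.

**Lemma B.4.** *There is a constant $K$ for which the following holds. Suppose $r=K\eta_0\le1/2$. Adjoin a disc $\{w\in\mathbb R^2:\|w\|\le r\}$ to the instance of Lemma B.3, and set*
$$g(x,w)=g_0(x)+\tfrac12\|w\|^2-a_*\varphi(\|w\|^2/r^2)\,x_0^2.$$
*Then $g$ satisfies Assumptions 2–3. Start $w$ on the boundary and coordinate $0$ at score $\eta_0(1+a_*\tau)$, where $\tau=9r^2T+\max_n\gamma_n$. With suitable unit noise on the disc, $X_{n,0}=\eta_0$ for all $n$. If all steps are at least $3r^2$, one may take $\tau=0$.*

*Proof.* The coupling has bounded Hessian and vanishes unless $\|w\|^2\ge K^2\eta_0^2/8$. For large $K$, $\nabla_wg=\lambda w$ with $\lambda\in[0,1]$. Evenness gives $|\partial_0g_0|\le M|x_0|$. So the coupling lowers $\langle\nabla g,(x,w)\rangle$ and raises $\|\nabla g\|^2$ by at most $C\eta_0^2$. For large $K$, these changes are absorbed by $(1-\mu)\|w\|^2$ and $(L^2-1)\|w\|^2$.

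Let the noise on the disc be a randomly signed unit vector orthogonal to its score, and let $R_n$ be the norm of that score. Then
$$R_{n+1}^2=\big(R_n-\gamma_n\lambda_n\min(R_n,r)\big)^2+\gamma_n^2.$$
Call step $n$ *good* if $R_n\ge r/2$, and *bad* otherwise. While $X_{n,0}=\eta_0$, its score gains at least $a_*\eta_0\gamma_n$ at a good step and loses at most this amount at a bad step. It suffices to show that, in every prefix, the sum of bad steps exceeds the sum of good steps by at most $\tau$.

Put $P_n=\min(1,R_n^2/r^2)$. Then $P_0=1$ and
$$P_{n+1}\ge\min\{1,\ P_n-2\gamma_n+\gamma_n^2/r^2\}.$$

- Steps smaller than $3r^2$ sum to at most $3r^2T$. Only they can decrease $P$, so its total decrease, and hence its total increase, is at most $6r^2T$. If there are no such steps, no step is bad.
- A bad step in $[3r^2,1/2]$ increases $P$ by at least $\gamma_n$. These steps sum to at most $6r^2T$.
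- After a bad step $\gamma_n>1/2$, we have $R_{n+1}\ge\gamma_n$. Since $R_{k+1}\ge R_k-r\gamma_k$, good steps of total size at least $(\gamma_n-r/2)/r\ge\gamma_n$ precede the next bad step. Every such step except possibly the last is thus compensated.

Adding the three contributions gives $\tau$. ∎

### B.5 Completing the Proofs

*Proof of Theorem 3.2(b).* Take $s_*=T^{(2-\theta)/(6-2\theta)}\le\sqrt T$ and $\Lambda=cT^{-\theta/2}$ with $c$ small. Then
$$D(s_*)=cs_*^2/T=cT^{-1/(3-\theta)},$$
so (S2) follows from Cauchy–Schwarz.

If $s_0\le\sqrt T$, use Lemma B.3 with $D_0=D(\max(s_0,s_*))$ and initial score $\eta_0(1+a_*s_0)$. Then $F(0,Y_0)\le D_0(1+a_*s_0)\le C$.

If $s_0>\sqrt T$, use $D_0=D(\sqrt T)=cT^{-1/2}$ and Lemma B.4. Then $F(0,Y_0)\le C(1+\max_n\gamma_n/\sqrt T)$.

This settles the case $\max_n\gamma_n\le\sqrt T$. Otherwise, let $\gamma_k$ be a largest step, and apply the construction to the steps after $k$, with the same parameter $T$. This is valid because $T$ was used only as an upper bound on the number of steps. The required initial score $Y'$ has norm at most $C\gamma_k$. Start from $Y_0=0$, use no noise before step $k$, and use noise $\pm Y'/\gamma_k$ at step $k$. Since $g$ is even, either sign gives the bound. ∎

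*Proof of Theorem 3.3(b).* After normalization, all steps are at least $bT^{-1/2}$ for a constant $b>0$. Take
$$s_*=T^{(1-\theta)/(4-2\theta)},\qquad\Lambda=cT^{-\theta/2},\qquad D_0=D(b\sqrt T).$$
Then $D(s_*)=cs_*/\sqrt T=cT^{-1/(4-2\theta)}$. For small $c$, (S2) holds and Lemma B.4 applies with $\tau=0$, so the start is feasible. ∎

*Proof of Theorem 3.1(b).* Normalize $\mu=1/2$, and take $\theta=\min(\varepsilon/3,1/2)$ and $L=2/\theta$. If some step exceeds $\sqrt T$, the instance from Theorem 3.2(b) starts at $0$ and suffices. Otherwise put $s_*=T^{1/3}$ and $S=\max(s_0,s_*)\le T^{3/2}$.

We build the reserve through a chain. Let $r_j=K^{-j}$ and $\eta_0=r_{J+1}$, with $K$ and $J$ chosen below. Adjoin coordinates $w_j\in[-r_j,r_j]$ for $1\le j\le J$, write $w_{J+1}=x_0$, and set
$$g=g_0+\frac12\sum_{j=1}^Jw_j^2-\frac\beta2\sum_{j=1}^J\varphi(w_j^2/r_j^2)\,w_{j+1}^2.$$
The $j$th coupling lowers $\langle\nabla g,(x,w)\rangle$ by at most $C\beta K^{-2}w_j^2$. So $K^2=C_1\beta$, with $C_1$ a large absolute constant, preserves $\mu=1/2$. The added Hessian is tridiagonal with entries $O(\beta)$. Fix $\beta>a_*$ so large that $K^2\le(\beta/a_*)^{1+\theta}$.

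Start each $w_j$, including $w_{J+1}$, at score $r_j$. Let $t=s_0-s_n$ be the elapsed time and $\tau_j=\frac12(\beta/a_*)^{j-1}$. We have $w_1\ge r_1/2$ for $t\le\tau_1$. Suppose $w_j\ge r_j/2$ for $t\le\tau_j$. As long as $w_{j+1}$ has stayed at its endpoint, its score is at least
$$r_{j+1}\big(1+\beta\min(t,\tau_j)-a_*t\big).$$
Hence $w_{j+1}=r_{j+1}$ for $t\le\tau_{j+1}$.

Take the least $J$ with $\tau_{J+1}\ge S$. Then $J=O(1+\log T)$, coordinate $0$ stays at its endpoint throughout, and
$$D_0=K^{-2J-2}\ge c_1S^{-1-\theta}\ge c_1T^{-3\theta}S^{\theta-1}.$$
With $\Lambda=\min(c_1,\delta^2)T^{-3\theta}$, we have $D_0\ge D(S)$ and $D(s_*)\le\delta^2s_*^2/T$. Lemma B.3 gives $\|X_T\|^2\ge cT^{-1/3-3\theta}$. ∎

## C Proofs for Section 4

We use two published results.

- **Dubins–Savage [18].** If $N_n$ is a square-integrable martingale with $N_0=0$ and predictable quadratic variation $V_n$, then $\mathbb P(\exists n:N_n\ge aV_n+b)\le1/(1+ab)$ for $a,b>0$.
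- **Johnson–Lindenstrauss [19].** For $N$ vectors in a Hilbert space and $\epsilon\in(0,1)$, some linear map into dimension $O(\epsilon^{-2}\log N)$ changes each inner product $\langle a,b\rangle$ among them by at most $\epsilon\|a\|\|b\|$.

### C.1 Proof of Theorem 4.1

Write $\gamma=T^{-1/2}$, $\hat v_i=\nabla G(X_i;\xi_{i+1})$ and $U_i=\hat v_i-\nabla g(X_i)$. Put
$$S_k=\gamma\sum_{k\le i<T}\|X_i\|^2,\qquad\Delta_k=S_k/s_k,\qquad\Lambda_0=C\gamma(\log T)/\delta.$$
Let $k^*$ be the last index with $s_k\ge1$.

1. *Controlling the noise.* Choose a dyadic grid of $O(\log T)$ indices in $[0,k^*]$ such that each $k\le k^*$ has a grid index $m\le k$ with $s_m\le2s_k$. We require $\Delta_0\le\Lambda_0$ and, for every grid index $m$ and all $n\in[m,T]$,
$$\Big\|\sum_{m\le i<n}\gamma U_i\Big\|\le\frac L4s_m\sqrt{\Lambda_0},\qquad\Big|\sum_{m\le i<n}\gamma\langle U_i,X_i\rangle\Big|\le\frac\mu{64}(S_m+s_m\Lambda_0),$$
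$$\sum_{m\le i<T}\gamma^2\|\hat v_i\|^2\le\frac\mu8s_m\Lambda_0.$$
For fixed $m$, these fail with probability $O(\gamma/\Lambda_0)$ by the inequalities of Doob, Dubins–Savage and Markov, respectively. For the second, the predictable variation is at most $\gamma S_m$. By (2.3), the same bound holds for $\mathbb P(\Delta_0>\Lambda_0)$. So all requirements hold with probability at least $1-\delta$.

2. *Crossing times.* Put $K=80L/\mu$ and $\Lambda_j=K^{2j}\Lambda_0$. For each $j\ge0$ with $\Lambda_j<\Delta_{k^*}$, let $k=k_j$ be the first index with $\Delta_{k+1}>\Lambda_j$. Then $\Delta_m\le\Lambda_j$ for $m\le k$, and $\Delta_k\ge\Lambda_j/2$. Moreover $\|X_k\|^2\le\Lambda_j$, since removing this term raises the average.

   Write $t_j=s_k$, $x_j=X_k$ and $u_j=Y_k-Y_T$. Step 1 and Assumption 3 give $\|u_j\|\le2Lt_j\sqrt{\Lambda_j}$. Convexity of $h^*$, (2.2) and step 1 give
$$\langle x_j,u_j\rangle\ge h^*(Y_k)-h^*(Y_T)\ge\mu S_k-\tfrac\mu8t_j\Lambda_j-\tfrac\mu8t_j\Lambda_j\ge\tfrac\mu4t_j\Lambda_j.$$

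3. *Packing.* For $i<j$, we have $t_j\Lambda_j\le2S_{k_j}\le2S_{k_i}\le2t_i\Lambda_i$. Monotonicity of $Q$ therefore yields
$$\langle x_j,u_i\rangle\le\langle x_j-x_i,u_j\rangle+\langle x_i,u_i\rangle\le10Lt_i\Lambda_i.$$
Put $\hat x_j=x_j/\sqrt{\Lambda_j}$ and $\hat u_j=u_j/(t_j\sqrt{\Lambda_j})$. Then $\|\hat x_j\|\le1$, $\langle\hat x_j,\hat u_j\rangle\ge\mu/4$ and $\langle\hat x_j,\hat u_i\rangle\le\mu/8$. So the $\hat u_j$ are $\mu/8$-separated in a ball of radius $2L$. There are at most $N=(1+32L/\mu)^d$ of them, and hence $\Delta_{k^*}\le K^{2N}\Lambda_0$.

Finally, some $n\ge k^*$ has $\|X_n\|^2\le\Delta_{k^*}$. Since $s_{k^*}\le2$, step 1 gives
$$\|X_T-X_n\|\le\|Y_T-Y_n\|\le2L\big(\sqrt{\Delta_{k^*}}+\sqrt{\Lambda_0}\big).\qquad∎$$

### C.2 Proof of Theorem 4.2

We use the reductions of Section B.1, so the step is $\gamma\asymp T^{-1/2}$. Fix $q\in(\mu,1)$, and let $J\asymp\log T$ be the largest integer with $q^{-J(2-\theta)}\le\sqrt T/\log^4T$. Set $t_j=t_0q^j$, where $t_0\asymp\sqrt T$ is determined by
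$$t_0-\tfrac12(t_{J-1}+t_J)=\gamma T.$$
Put $D(s)=\gamma(s/t_0)^{\theta-1}$, $r_j^2=D(t_j)$ and $\tau=t_J/\log^3T$. For large $T$ we have $r_J\le1\le\tau$, and
$$r_J^2\ge c\,T^{-1/(4-2\theta)}/\log^4T,\qquad\gamma\tau/r_J^2\ge c\log T,\qquad J^2\tau=o(t_J).\tag{C.1}$$

**Step 1: the vectors.** We construct $p_0,\dots,p_{J+1}$ and $u_0,\dots,u_J$ in dimension $O(\log J)$. With $e_j=p_{j+1}-p_j$ and $v_j=(u_{j-1}-u_j)/(t_{j-1}-t_j)$, they satisfy the following.

- **(V1)** $\|p_j\|\asymp r_j$, $\|u_j\|\le Ct_jr_j$, and $\|p_j-p_k\|\ge c\max(r_j,r_k)$ for $k\ne j$.
- **(V2)** $\langle u_j,e_j\rangle=0$, and $\langle u_j,p-p_j\rangle\le-ct_jr_j(r_j+\|p\|)$ for $p\in\{0,p_0,\dots,p_{J+1}\}\setminus\{p_j,p_{j+1}\}$.
- **(V3)** $\langle v_j,p_j\rangle\ge(\mu+c)\|p_j\|^2$ and $\|v_j\|\le(L-c)\|p_j\|$.
- **(V4)** $\langle v_j,e_j\rangle+\sum_{1\le i<j}|\langle v_i,e_j\rangle|\le-cr_j^2$.

Begin in $L^2(0,\infty)$. For all $j\ge0$, let $p_j$ be the indicator of $[0,r_j^2]$, and put
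$$u(s)(z)=a_*s\big(1-(z/D(s))^{\theta/(1-\theta)}\big)_+,\qquad u_j=u(t_j)-\delta_1t_je_{j+1}.$$
Property (V1) is immediate. Since $\partial_su(s)(z)=A(z/D(s))\mathbf 1_{z<D(s)}$, (B.2) gives $\langle v_j,p_j\rangle\ge qr_j^2$ and $\|v_j\|\le r_j/\theta$ when $\delta_1=0$. So (V3) holds for a small constant $\delta_1>0$.

Among $i\le j$, only $i=j-1$ gives a nonzero $\langle u_i,e_j\rangle$, namely $-\delta_1t_{j-1}\|e_j\|^2$. The left side of (V4) is therefore at most $-\delta_1\|e_j\|^2$. By scaling, (V2) holds with the weaker bound $-ct_jr_j^2$, which falls short only for distant later vertices.

To repair this, append a coordinate equal to $\delta_2r_j$ for $p_j$ and to $-\delta_2t_jr_j$ for $u_j$. For $k\ge j+2$, this lowers $\langle u_j,p_k-p_j\rangle$ by at least $c\delta_2^2t_jr_jr_k$. Then project $u_j$ onto $e_j^\perp$. The projection adds $O(\delta_2^2t_j)e_j$, which changes that inner product by only $O(\delta_2^2t_jr_j^2+\delta_2^4t_jr_jr_k)$. For a small constant $\delta_2$, all four properties now hold. The errors in (V4) are controlled by $\sum_{i\le j}r_i\le Cr_j$.

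Finally, apply Johnson–Lindenstrauss with a sufficiently small constant accuracy, and again project each $u_j$ onto $e_j^\perp$. Every inequality has a uniform relative margin, so it survives.

**Step 2: the instance.** Let $\mathcal X=\operatorname{conv}\{0,p_0,\dots,p_{J+1}\}$. With $\chi$ as in Lemma B.1, set
$$g(x)=\tfrac12\|x\|^2+\rho^2\sum_{j=1}^Jr_j^2\,\chi\Big(\frac{x-p_j}{\rho r_j}\Big)\tanh\frac{\langle v_j-p_j,x-p_j\rangle}{\rho^2r_j^2}.$$
For a small constant $\rho$, the supports are disjoint and the Hessian is bounded. On the $j$th support, $\nabla g$ lies within $O(\rho r_j)$ of the segment $[p_j,v_j]$. Hence Assumptions 2–3 hold, and $\nabla g(p_j)=v_j$. Take $Y_0=u_0+p_1$. By (V2), $X_0=p_1$ and $F(0,Y_0)=O(t_0r_0^2)=O(1)$.

**Step 3: the trajectory.** For $j=1,\dots,J$, the iterate rests at $p_j$ and then crosses the edge to $p_{j+1}$. Put
$$\ell_j=\|e_j\|,\qquad b_j=-\langle v_j,e_j\rangle/\ell_j,\qquad\lambda=\langle Y-p_j,e_j\rangle/\ell_j.$$
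Both $\ell_j$ and $b_j$ are of order $r_j$. Suppose inductively that rest $j$ starts with $\langle Y-p_j,p_{j-1}-p_j\rangle\le0$ and
$$Y=u_{j-1}-\sum_{i<j}\epsilon_iv_i+E_j,\qquad|\epsilon_i|\le Ci\tau.$$
Here $t_{i-1}-t_i+\epsilon_i$ is the duration of rest $i$, and $E_j$ is $p_1$ plus the displacements during earlier crossings. We show below that crossing $i$ contributes $O(\tau r_i)$, so $\|E_j\|\le C\tau r_j$.

*Resting.* Use no noise until $\lambda>0$. After time $t$ at gradient $v_j$,
$$\lambda=\big(t-(t_{j-1}-t_j)\big)b_j-\sum_{i<j}\epsilon_i\langle v_i,e_j\rangle/\ell_j+O(\tau r_j).$$
By (V4), $|\epsilon_j|\le\max_{i<j}|\epsilon_i|+C\tau$, as the induction requires.

To see that the projection does stay at $p_j$, we check $\langle Y-p_j,p-p_j\rangle\le0$ at every vertex $p$. For $p_{j+1}$, this is $\lambda\le0$. For $p_{j-1}$, it holds initially and the left side decreases, by (V2). For all other vertices it follows from (V2), because $Y$ stays within $o(t_jr_j)$ of $[u_{j-1},u_j]$.

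*Crossing.* While $\|Y-u_j\|=o(t_jr_j)$, (V2) shows that $Q(Y)$ is the projection of $Y$ onto $[p_j,p_{j+1}]$. Let $\kappa=c\gamma^2/r_j$, with $c$ small enough that $\kappa\le\gamma b_j$. This is possible since $r_j^2\ge\gamma$.

At each step, let $\lambda'$ be the value of $\lambda$ after the mean gradient update. If $\lambda'\ge\ell_j$, the crossing ends. Otherwise add mean-zero noise along $e_j$:

- with probability $\kappa/(\ell_j-\lambda'+\kappa)$, it moves $\lambda'$ to $\ell_j$ and ends the crossing;
- with the remaining probability, it moves $\lambda'$ to $\lambda'-\kappa$.

The mean update changes $\lambda$ by $O(\gamma r_j)$, and by exactly $\gamma b_j\ge\kappa$ when $\lambda\le0$. So $\lambda'\ge-\ell_j$ for large $T$. The score increment then has variance at most $2\kappa\ell_j=O(\gamma^2)$, so the gradient noise has bounded second moment.

Each step ends the crossing with probability at least $c\gamma^2/r_j^2$. By (C.1), the crossing ends within time $\tau$ except with probability at most $T^{-c}$. During that time the score moves by $O(\tau r_j)$, which keeps it within $o(t_jr_j)$ of $u_j$. At the end $\lambda\ge\ell_j$, which is the starting condition for rest $j+1$. If a crossing takes longer than $\tau$, we switch the noise off.

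With probability at least $1-JT^{-c}$, no crossing takes longer than $\tau$. The total timing error is then $O(J^2\tau)=o(t_J)$. By the choice of $t_0$, the horizon falls within rest $J$, so $X_T=p_J$. Lemma B.1 and (C.1) complete the proof. ∎
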